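\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{observation}[lemma]{Observation}
\newcommand{\I}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\calF}{\mathcal F}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\BM}{\mathsf{BM}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\polylog}{polylog}
\allowdisplaybreaks

\title{Tight Interval Regret with Limited Information and Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

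\begin{document}
\maketitle

\begin{abstract}
We study the experts problem with $n$ experts, $T$ days, two queries per day, and a small memory. Braverman, Garg, Wang, Woodruff, and Zhou (SODA 2026) obtained regret $\sqrt{n|\I|}\polylog(T)$ on every interval $\I$ with $\polylog(T)$ words of memory. We determine the polylogarithmic factor in the regret. We give an algorithm that stores $O(\log^3T)$ words and, with high probability, has regret $O(\sqrt{n|\I|}\log T)$ on all intervals. For $\polylog(T)\le n\le T^{1-\Omega(1)}$, we prove that this is optimal up to a constant factor, even among algorithms with $n/\polylog(T)$ bits of memory. With $O(n\log T)$ words one can achieve $O(\sqrt{n|\I|\log T})$, so a small memory provably increases the interval regret. More generally, for $q\ge2$ queries and failure probability $\delta\ge T^{-10}$ per interval, the optimal regret in the small-memory regime is $\Theta\big(\sqrt{(n/q)\,|\I|\log T\log(1/\delta)}\big)$.
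\end{abstract}

\section{Introduction}
In online learning with experts, an algorithm follows one of $n$ experts on each of $T$ days. If it follows $i_t$ on day $t$, it pays a loss $\ell^t(i_t)$ that an oblivious adversary has fixed in advance. Multiplicative weights~\cite{LW94} competes with the best expert, but it reads all $n$ losses every day and stores a number for every expert. Both requirements can be relaxed. One query per day suffices for regret $\widetilde O(\sqrt{nT})$~\cite{ACFS02}. Following~\cite{SWXZ22,PZ23}, Peng and Rubinstein~\cite{PR23} showed that polylogarithmic memory suffices for the same regret.

\paragraph{Sliding windows and interval regret.}
An algorithm with small total regret can still do badly on the most recent days. The \emph{interval regret}~\cite{HS09,DGS15} on an interval $\I\subseteq[T]$ is
\[
\Reg(\I)=\sum_{t\in\I}\ell^t(i_t)-\min_{i\in[n]}\sum_{t\in\I}\ell^t(i).
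\]
A bound for all intervals covers sliding windows of every size at once. With one query per day, regret $\widetilde O(\sqrt{n|\I|})$ on all intervals is impossible~\cite{DGS15}. With two queries, Lu et al.~\cite{Lu24} achieved expected regret $O(\sqrt{n|\I|\log n}\,\log^{3/2}T)$ using $\Omega(n)$ memory. The main theorem of Braverman et al.~\cite[Theorem 1]{BGWWZ26} gives regret $\sqrt{n|\I|}\polylog(T)$ with high probability, using two queries and $\polylog(T)$ words. Its exponents are not specified; the memory bound proved for its baseline subroutine is $O(\log^{20}(nT))$ words.

Later work has addressed regret over the whole horizon with one query and polylogarithmic memory. Brukhim, Cesa-Bianchi, and Ciliberto~\cite{BCC26} obtained $\widetilde O(n^{1/3}T^{2/3})$, and Xing et al.~\cite{Xing26} obtained $\widetilde O(\sqrt{nT})$ in expectation. These results leave open the optimal interval regret with small memory. In particular, they do not say whether the memory restriction costs anything once the queries are limited.

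\subsection{Our Contributions}
We answer both questions. Our first result improves both the regret and the memory in~\cite[Theorem 1]{BGWWZ26}.

\begin{theorem}\label{thm:upper}
For $T\ge n$, there is an algorithm that makes two queries per day, always uses $O(\log^3T)$ words of memory, and has the following guarantees.
\begin{enumerate}
\item[(a)] With probability at least $1-T^{-10}$, all intervals $\I$ satisfy $\Reg(\I)\le O(\sqrt{n|\I|}\,\log T)$.
\item[(b)] If $n\ge\log^3T$, then for every interval $\I$ and every $\delta\in[T^{-10},1/2]$, with probability at least $1-\delta$,
\[
\Reg(\I)\le O\Big(\sqrt{n|\I|\log T\log(1/\delta)}\Big).
\]
In particular, $\E[\Reg(\I)]\le O(\sqrt{n|\I|\log T})$.
\end{enumerate}
\end{theorem}

Thus one algorithm has sliding-window regret $O(\sqrt{nW}\log T)$ for all window sizes $W$. The expected regret in (b) is also smaller than the bound of~\cite{Lu24}, which has no memory restriction. The result extends to more queries.

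\begin{corollary}\label{cor:q}
With $q$ queries per day, where $2\le q\le n\le T$, and $O(q\log^3T)$ words of memory, statements (a) and (b) hold with $n/q$ in place of $n$.
\end{corollary}

Our second result is a matching lower bound. It makes no assumption about how the memory is used.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for all sufficiently large $T$. Let $n\le T/\log^4T$, let $1\le q,S\le n/\log^{17}T$, and let $\delta\in[T^{-10},1/8]$. For every algorithm with $q$ queries per day and $S$ bits of memory, there are a loss sequence and an interval $\I$ such that
\[
\Pr\left[\Reg(\I)\ge c_0\sqrt{\frac nq\,|\I|\,\log\frac Tn\,\log\frac1\delta}\,\right]\ge2\delta .
\]
There are also a loss sequence and an interval with $\E[\Reg(\I)]\ge c_0\sqrt{(n/q)|\I|\log(T/n)}$.
\end{theorem}

Suppose that $q\ge2$ and $q\log^{22}T\le n\le T^{1-\Omega(1)}$. Then the upper and lower bounds agree up to constant factors for every memory size from $O(q\log^4T)$ bits to $n/\log^{17}T$ bits. For two queries and failure probability $T^{-10}$, the optimal interval regret in this range is
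\[
\Theta\big(\sqrt{n|\I|}\,\log T\big).
\]
With $O(n\log T)$ words, a standard method achieves $O(\sqrt{n|\I|\log T})$ at the same confidence (Proposition~\ref{prop:dense}). Hence the memory restriction costs a factor $\Omega(\sqrt{\log T})$. This also shows that, for two queries, the range of $S$ in Theorem~\ref{thm:lower} is best possible up to polylogarithmic factors.

The lower bound concerns algorithms that serve all interval lengths at once. It does not apply to a single window size known in advance. We also do not claim that the exponent $3$ in the memory bound is optimal.

\section{Technical Overview}

\subsection{Where Natural Approaches Lose Logarithms}
Low-memory algorithms sample experts into a pool and evict those that fail to beat a benchmark~\cite{PZ23,PR23}. With two queries, the losses in the pool have to be estimated~\cite{BGWWZ26}. This is wasteful in two ways. First, the pool is much larger than the number of newly sampled experts, so few queries go toward finding a good expert. Second, a high-probability bound on each individual estimate costs a factor $\sqrt{\log T}$. That factor enters the eviction margin, and so it is paid at every eviction in the analysis.

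\subsection{The Interval Regret Algorithm}
We run a tournament on the dyadic tree of time intervals. Every node receives $\Theta(P)$ new contestants and passes $O(P)$ survivors to its parent, where $P=\Theta(\log^2T)$. New contestants therefore form a constant fraction of every pool. The factor $\log T$ under the square root in Theorem~\ref{thm:upper}(b) comes only from sharing the queries among the levels of the tree.

The contestants are labelled clones of the experts. At level $k$, the eviction threshold is an order statistic of the clones with label $k$. Symmetry among the labels then bounds the number of survivors. Half of the labels never set a threshold, so the thresholds are independent of when these clones are sampled.

A finite threshold is met by $\Omega(P)$ clones. To show that the algorithm keeps up with the threshold, it is therefore enough to control the \emph{average} error of these clones. We prove that any $r$ clones have average error $O((P/r)^{1/4})$, in units of one standard deviation. Because $1/4<1/2$, this bound is preserved as we move up the tree. For $r=\Omega(P)$ it is a constant, which removes the second loss.

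Several ingredients come from earlier work. Our clones that never set thresholds serve the same purpose as the passive experts of Peng and Rubinstein~\cite{PR23}. Passing survivors between time scales, the walk in Lemma~\ref{lem:walk}, and the grouping in Corollary~\ref{cor:q} are also adapted from that paper. Learning only from the second query follows~\cite{Lu24,BGWWZ26}, and querying from a mixture of the base learners follows~\cite{Lu24}. That a constant fraction of the experts is easier to compete with than the best one is the idea of quantile regret~\cite{CFH09}.

\subsection{The Lower Bound}
Detecting an advantage $\Delta$ takes about $\Delta^{-2}$ samples of an expert. An algorithm with large memory can spread its queries evenly and use the same samples for every $\Delta$. An algorithm with small memory retains almost nothing about a typical expert, as in Shamir's hide-and-seek problem~\cite{Sha14}. It must collect its samples in short visits.

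We show that a visit of $N$ samples detects the advantage with probability $O(\min\{1,\Delta^4N^2\})$ on average. The quadratic decay means that a visit is worth its cost only when $\Delta^{-2}$ is close to $N$. A counting argument then shows that each of $\Omega(\log(T/n))$ scales needs its own share of the queries. Finally, we give the good expert its advantage only in a random half of the time segments. To find it with probability $1-\delta$, the algorithm needs $\Omega(\log(1/\delta))$ visits. A factor $\sqrt{\log(1/\delta)}$ also appears in the bandit lower bounds of~\cite{GL16}; here it multiplies the factor due to memory.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\log$ for the base-$2$ logarithm, and a word has $O(\log T)$ bits. We assume that $T$ is sufficiently large. For the upper bounds we pad $T$ to a power of two and put $L=\log T+1$. In the proofs, \emph{with high probability} means with probability $1-O(T^{-15})$.

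A \emph{block} of level $k\in\{0,\dots,L-1\}$ is an interval $\{(j-1)2^k+1,\dots,j2^k\}\subseteq[T]$. The blocks form a binary tree whose leaves are single days. The left and right children of $J$ are $J_1$ and $J_2$. The $L$ blocks that contain the present day are \emph{current}. Every interval $\I$ is a disjoint union of blocks, at most two of each level. In particular, a regret bound $A\sqrt{|J|}$ for all blocks gives $O(A\sqrt{|\I|})$ for all intervals. We write $\calL^J(i)=\sum_{t\in J}\ell^t(i)$ and $\calL^J(\ALG)=\sum_{t\in J}\ell^t(i_t)$.

\subsection{The Model}
As in~\cite{BGWWZ26}, the losses $\ell^t(i)\in\{0,1\}$ are fixed in advance. On day $t$ the algorithm commits to $i_t$ and then observes the losses of at most $q$ experts, one of which is $i_t$. Its memory is the state that it carries from one day to the next. In the lower bound, the algorithm may also use the index of the day, a free read-only random string, and unlimited computation within a day.

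The upper bounds extend to losses in $[0,1]$ by rounding each loss independently to a bit with the same mean. With high probability this changes each $\Reg(\I)$ by $O(\sqrt{|\I|\log T})$.

\subsection{Concentration Inequalities}
Besides the Chernoff and Azuma--Hoeffding bounds, we use the following form of Freedman's inequality.

\begin{proposition}[\cite{Fre75}]\label{prop:freedman}
Let $X_1,\dots,X_m\in[0,G]$ be adapted random variables with conditional means $\mu_1,\dots,\mu_m$. If $\sum_t\mu_t\le V$ always holds, then for every $x>0$,
\[
\Pr\Big[\Big|\sum_t(X_t-\mu_t)\Big|>\sqrt{2GVx}+2Gx\Big]\le2e^{-x}.
\]
\end{proposition}

\subsection{Aggregating Advisors}
The next lemma is a version of the meta-algorithm of~\cite{DGS15}, based on the Prod update~\cite{CMS07} and run on estimated losses as in~\cite{Lu24}. Appendix~\ref{app} proves both statements of this subsection.

\begin{lemma}\label{lem:agg}
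Consider $g\le T$ advisors and an integer $G\ge1$. On day $t$, advisor $a$ has a loss $y^t(a)\in[0,1]$ determined by the past. We choose a distribution $\lambda_t$ on the advisors and then receive estimates $\widehat y^t(a)\in[0,G]$ with conditional means $y^t(a)$. There is an algorithm \textsc{Aggregate} that stores $O(gL)$ words and, with high probability, satisfies
\[
\sum_{t\in J}\big(\ip{\lambda_t,y^t}-y^t(a)\big)\le O\big(\sqrt{GL|J|}\big)
\qquad\text{for all blocks $J$ and advisors $a$.}
\]
\end{lemma}

\begin{proposition}\label{prop:dense}
For $T\ge n$, there is a two-query algorithm that stores $O(n\log T)$ words and, with high probability, has $\Reg(\I)\le O(\sqrt{n|\I|\log T})$ for all intervals $\I$.
\end{proposition}

\section{Achieving Optimal Interval Regret with Two Queries}\label{sec:upper}
We now prove Theorem~\ref{thm:upper}. Put
\[
M=100L,\qquad P=ML,\qquad D=32PL,\qquad \sigma_J=\sqrt{D|J|},\qquad e_J=\lceil\kappa\sigma_J\rceil,
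\]
where $\kappa\ge1$ is an absolute constant fixed after Lemma~\ref{lem:player}. If $n<P$, Proposition~\ref{prop:dense} already proves the theorem. We therefore assume $n\ge P$.

\paragraph{Overview and necessary notions.}
A \emph{clone} is a pair $c=(i,m)$ consisting of an expert $i$ and a \emph{label} $m\in\{0,\dots,2L-1\}$. Its loss is $\ell^t(c)=\ell^t(i)$, and playing or querying $c$ means playing or querying $i$. Different clones of one expert keep separate estimates. A clone is \emph{silent} if its label is at least $L$.

The algorithm has two parts. \textsc{Select} maintains a pool $\calP_J$ for each current block $J$, and \textsc{Play} chooses among the clones in these pools. On day $t$ we draw $\rho_t$ uniformly from $[D]$. The second query goes to \textsc{Select} if $\rho_t\le D/2$ and to \textsc{Play} otherwise. \textsc{Select} never uses anything that \textsc{Play} observes. If the algorithm aborts, it plays expert $1$ from then on.

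\begin{framed}
\noindent\textbf{Algorithm 1: \textsc{Select}}

\smallskip\noindent\emph{When a block $J$ of level $k$ begins:}
\begin{enumerate}
\item Put each clone with label at least $k$ into $\calF_J$ independently with probability $M/n$. Abort if $|\calF_J|\notin[1,4P]$.
\item If $J$ has a left sibling $J'$, let $\calP_J=\calF_J\cup\calS_{J'}$. Otherwise let $\calP_J=\calF_J$.
\end{enumerate}
\emph{On day $t$:}
\begin{enumerate}\setcounter{enumi}{2}
\item List the distinct clones in the current pools. If $\rho_t\le D/2$ and position $\rho_t$ of the list holds a clone $c$, query $c$ and set $\widehat\ell^t(c)=D\ell^t(c)$. All other entries of $\widehat\ell^t$ are zero. For each current $J$ and each $c\in\calP_J$, accumulate $\hL^J(c)=\sum_{t\in J}\widehat\ell^t(c)$.
\end{enumerate}
\emph{When a block $J$ of level $k$ ends (lower levels first):}
\begin{enumerate}\setcounter{enumi}{3}
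\item Let the \emph{value} $v_J(c)$ be the least of the applicable quantities
\begin{equation}\label{eq:value}
\begin{cases}
\hL^J(c)&\text{if }c\in\calF_J,\\
v_{J_1}(c)+\hL^{J_2}(c)&\text{if $k\ge1$ and }c\in\calS_{J_1},\\
\BM(J_1)+v_{J_2}(c)&\text{if $k\ge1$ and }c\in\calS_{J_2}.
\end{cases}
\end{equation}
If none applies, let $v_J(c)=\infty$. The clones of finite value are the \emph{candidates} at $J$.
\item Let the \emph{threshold} $\theta_J$ be the $M$-th smallest value among the candidates with label $k$. If there are fewer than $M$ of them, let $\theta_J=\infty$.
\item Let the \emph{survivors} $\calS_J$ be the clones with label greater than $k$ and $v_J(c)<\theta_J$. Abort if $|\calS_J|>4P$.
\item Let the \emph{benchmark} be $\BM(J)=1$ if $k=0$, and otherwise
\[
\BM(J)=\min\{\BM(J_1)+\BM(J_2),\ \theta_J+e_J\}.
\]
\end{enumerate}
\end{framed}

Informally, $v_J(c)$ is the estimated cost of matching the benchmark until $c$ is sampled and following $c$ afterwards. All values are nonnegative, so $\BM(J)\le\theta_J+e_J$ holds for leaves as well.

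\begin{framed}
\noindent\textbf{Algorithm 2: \textsc{Play}}

\smallskip\noindent When a block $J$ begins, set $w_J(c)=1$ for all $c\in\calP_J$, and put $\eta_J=1/(2D+\lceil\sigma_J\rceil)$. Run \textsc{Aggregate} with the $L$ levels as advisors and $G=4L$.

\smallskip\noindent\emph{On day $t$:}
\begin{enumerate}
\item For each current $J$, let $p_J^t$ be the distribution proportional to $w_J$. Draw a level from $\lambda_t$, and play a clone drawn from $p^t_J$ for the current block $J$ of that level.
\item Let $z^t=\frac1{2L}\sum_{J\text{ current}}\big(p_J^t+\mathrm{Unif}(\calP_J)\big)$. If $\rho_t>D/2$, draw $c\sim z^t$, query it, and set $\widetilde\ell^t(c)=2\ell^t(c)/z^t(c)$. All other entries of $\widetilde\ell^t$ are zero.
\item For each current $J$, give \textsc{Aggregate} the estimate $\ip{p_J^t,\widetilde\ell^t}$ for the level of $J$. For each $c\in\calP_J$, multiply $w_J(c)$ by $1+\eta_J\big(\ip{p_J^t,\widetilde\ell^t}-\widetilde\ell^t(c)\big)$ and round up to a multiple of $1/T$.
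\end{enumerate}
\end{framed}

Until an abort, $1\le|\calP_J|\le8P$, so the list has at most $8PL=D/4$ entries. Hence $\widehat\ell^t(c)$ and $\widetilde\ell^t(c)$ are conditionally unbiased for every clone in a current pool. Each of the vectors $\widehat\ell^t,\widetilde\ell^t$ has at most one nonzero entry. The definition of $z^t$ gives
\begin{equation}\label{eq:ranges}
\widetilde\ell^t(c)\le4L\cdot8P=D,\qquad \ip{p_J^t,\widetilde\ell^t}\le4L .
\end{equation}

In the analysis we are free to reorder the list.

\begin{observation}\label{obs:list}
Suppose that, before $\rho_t$ is drawn, we add at most $L$ further clones to the list and reorder it, using only the past and fresh randomness. This does not change the joint distribution of the plays, pools, values, thresholds, and benchmarks, up to and including the first abort.
\end{observation}
\begin{proof}
The list still has at most $D/2$ entries. Given the past, \textsc{Select} queries each clone in a current pool with probability $1/D$, and \textsc{Play} receives the query with probability $1/2$. These events are disjoint. Estimates for clones outside the pools are never used.
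\end{proof}

We also use the \emph{unrestricted} version of \textsc{Select}, which ignores the abort instructions and simply never queries positions beyond $D/2$. It agrees with \textsc{Select} up to the first abort.

\subsection{Memory analysis}
For each level we store the current pool with its estimates and weights. We also store the benchmark and the survivors' values for the most recently completed block. Each stored number is a multiple of $1/T$ of magnitude $T^{O(1)}$; for the weights, see the proof of Lemma~\ref{lem:player}. By the abort rules this takes $O(P)$ words per level. \textsc{Aggregate} takes $O(L^2)$ words. The total is $O(PL)=O(\log^3T)$ words on every execution.

The next lemma shows that aborts are unlikely and that many clones meet each threshold.

\begin{lemma}\label{lem:pool}
With high probability, the algorithm never aborts, and every block $J$ with $\theta_J<\infty$ has at least $P/2$ candidates with $v_J(c)\le\theta_J$.
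\end{lemma}
\begin{proof}
Fix a block $J$ of level $k$. We have $\E|\calF_J|=(2L-k)M\in[P,2P]$, so $|\calF_J|\notin[1,4P]$ has probability $e^{-\Omega(P)}$.

For the other claims, consider the unrestricted process with the following order. On each day of $J$, first list the clones that lie in $\calF_J$ or in the pool of a current block $J'\subsetneq J$, in uniformly random order. The table $v_J$ is then determined by these orders, the numbers $\rho_t$ for $t\in J$, and the sets $\calF_{J'}$ for $J'\subseteq J$.

The thresholds below $J$ use only labels smaller than $k$. So the process that produces $v_J$ treats the clones $(i,k),\dots,(i,2L-1)$ of an expert $i$ alike. It follows that the distribution of $v_J$ is invariant under permuting these $2L-k$ labels separately for each expert. All candidates at $J$ have labels in this range.

We may therefore generate $v_J$ in two steps. First draw the table and sort its finite entries by value, breaking ties arbitrarily. Then permute the labels of each expert uniformly and independently. Condition on the first step. Among the first $x$ entries, the number that receive label $k$ is a sum of independent Bernoulli variables, one for each expert. Its mean is $x/(2L-k)\in[x/(2L),x/L]$.

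Suppose there are more than $4P$ candidates, and take $x=4P$. The mean is at least $2M$. Except with probability $e^{-M/4}$, at least $M$ of these entries receive label $k$. Then $\theta_J$ is at most the value of entry number $4P$, and $|\calS_J|\le4P$.

Next let $x$ be the smaller of $P/2$ and the number of candidates. The mean is at most $M/2$. Except with probability $e^{-M/6}$, fewer than $M$ of these entries receive label $k$. If also $\theta_J<\infty$, then the entry that defines $\theta_J$ comes after position $x$. Thus $x=P/2$, and the first $P/2$ values are at most $\theta_J$.

By Observation~\ref{obs:list}, the probability that the first violation of the lemma occurs at $J$ is $O(e^{-M/6})=O(T^{-20})$. A union bound over the fewer than $2T$ blocks finishes the proof.
\end{proof}

\subsection{Regret analysis}
We first compare the algorithm with sets of clones in a single pool. Define
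\[
\varphi(r)=r^{3/4}P^{1/4}.
\]

\begin{lemma}\label{lem:player}
There is an absolute constant $C\ge1$, independent of $\kappa$, such that with high probability the following holds. For every block $J$ completed without an abort and every $U\subseteq\calP_J$,
\[
\sum_{c\in U}\big(\calL^J(\ALG)-\hL^J(c)\big)\le C\sigma_J\,\varphi(|U|).
\]
\end{lemma}
\begin{proof}
All martingales below are stopped at an abort. Condition on the past at the start of $J$, including $\calP_J$. Fix a set $U$ of size $r\in[1,8P]$, and put $s=\sigma_J\varphi(r)$. The claim is trivial if $r|J|\le s$, so assume $r|J|>s$. The identity $s^2=r|J|\cdot D\sqrt{rP}$ and the bound $r\le8P$ give
\begin{equation}\label{eq:sizes}
D\sqrt{rP}<s,\qquad D\le2\sigma_J,\qquad r\sigma_J\le2s .
\end{equation}

\emph{The estimates for $U$.} Write $\tL^J(c)=\sum_{t\in J}\widetilde\ell^t(c)$. The daily sums $\sum_{c\in U}\widehat\ell^t(c)$ and $\sum_{c\in U}\widetilde\ell^t(c)$ lie in $[0,D]$ and have conditional means at most $r$. Apply Proposition~\ref{prop:freedman} with $V=r|J|$ and $x=8\sqrt{rP}$. Except with probability $4e^{-x}$,
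\begin{equation}\label{eq:subset}
\Big|\sum_{c\in U}\big(\hL^J(c)-\calL^J(c)\big)\Big|\le20s,\qquad
\Big|\sum_{c\in U}\big(\tL^J(c)-\calL^J(c)\big)\Big|\le20s .
\end{equation}
There are at most $(8eP/r)^r\le e^{6\sqrt{rP}}$ sets of size $r$, and $2\sqrt{rP}\ge20L$. So with high probability, \eqref{eq:subset} holds for all $J$ and $U$ under consideration.

\emph{The aggregation.} Let $\Gamma=\sum_{t\in J}\ip{p_J^t,\widetilde\ell^t}$. By \eqref{eq:ranges} and Proposition~\ref{prop:freedman} with $x=20L$, the difference between $\Gamma$ and $\sum_{t\in J}\ip{p_J^t,\ell^t}$ is $O(L\sqrt{|J|}+L^2)$. By \eqref{eq:sizes}, this is $O(\sigma_J)$. The same bound applies to the difference between $\calL^J(\ALG)$ and the sum of its daily conditional means. Lemma~\ref{lem:agg}, applied to the level of $J$, contributes a further $O(L\sqrt{|J|})$. Hence with high probability, for all $J$ under consideration,
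\begin{equation}\label{eq:gamma}
\Gamma\le|J|+O(\sigma_J),\qquad \calL^J(\ALG)\le\Gamma+O(\sigma_J).
\end{equation}

\emph{The weights.} Let $g_t(c)=\ip{p_J^t,\widetilde\ell^t}-\widetilde\ell^t(c)$. Since $\sum_cp_J^t(c)g_t(c)=0$, the multiplicative update preserves the total weight. Rounding adds at most $|\calP_J|$ over the whole block, so the total weight never exceeds $16P$. By concavity, the final weights satisfy
\[
\sum_{c\in U}\ln w_J(c)\le r\ln(16P/r)\le8\varphi(r).
\]
By \eqref{eq:ranges}, we have $|\eta_Jg_t(c)|\le1/2$ and $g_t(c)^2\le D\big(\ip{p_J^t,\widetilde\ell^t}+\widetilde\ell^t(c)\big)$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
\[
\sum_{c\in U}\big(\Gamma-\tL^J(c)\big)\le\frac{8\varphi(r)}{\eta_J}+\eta_JD\sum_{c\in U}\big(\Gamma+\tL^J(c)\big).
\]
By \eqref{eq:sizes}, $\sigma_J\le1/\eta_J\le6\sigma_J$, so the first term is $O(s)$. By \eqref{eq:sizes}--\eqref{eq:gamma}, the last sum is at most $2r|J|+O(s)=O(r|J|)$. So the second term is $O(r\sigma_J)=O(s)$. Finally, \eqref{eq:subset} and \eqref{eq:gamma} let us replace $\tL^J$ by $\hL^J$ and $\Gamma$ by $\calL^J(\ALG)$ on the left, at a cost of $O(s)$.
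\end{proof}

Fix $\kappa=16C$. We now carry this bound up the tree.

\begin{lemma}\label{lem:bm}
Suppose that the conclusions of Lemmas~\ref{lem:pool} and~\ref{lem:player} hold. Then for every block $J$:
\begin{enumerate}
\item[(i)] every set $U$ of candidates at $J$ satisfies $\sum_{c\in U}\big(\calL^J(\ALG)-v_J(c)\big)\le13C\sigma_J\varphi(|U|)$;
\item[(ii)] $\calL^J(\ALG)\le\BM(J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the level. For a leaf, (i) follows from Lemma~\ref{lem:player} and (ii) is trivial.

Otherwise, split $U$ into $U_0,U_1,U_2$ according to which of the three lines of \eqref{eq:value} attains the value. Let their sizes be $r_0,r_1,r_2$, with sum $r$. We bound the contribution of each part to the sum in (i).
\begin{itemize}
\item Since $U_0\subseteq\calP_J$, Lemma~\ref{lem:player} bounds its contribution by $C\sigma_J\varphi(r_0)$.
\item Since $U_1\subseteq\calS_{J_1}\subseteq\calP_{J_2}$, statement (i) for $J_1$ and Lemma~\ref{lem:player} for $J_2$ bound its contribution by $13C\sigma_{J_1}\varphi(r_1)+C\sigma_{J_2}\varphi(r_1)$.
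\item Statement (ii) for $J_1$ and statement (i) for $J_2$ bound the contribution of $U_2$ by $13C\sigma_{J_2}\varphi(r_2)$.
\end{itemize}
We have $\sigma_{J_1}=\sigma_{J_2}=\sigma_J/\sqrt2$, and $\varphi(r_1)+\varphi(r_2)\le2^{1/4}\varphi(r)$ by concavity. The total is therefore at most
\[
(2+13\cdot2^{-1/4})\,C\sigma_J\varphi(r)\le13C\sigma_J\varphi(r).
\]

For (ii), induction gives $\calL^J(\ALG)\le\BM(J_1)+\BM(J_2)$. If $\theta_J<\infty$, apply (i) to $P/2$ candidates of value at most $\theta_J$, and divide by $P/2$. This gives $\calL^J(\ALG)-\theta_J\le13\cdot2^{1/4}C\sigma_J\le e_J$.
\end{proof}

It remains to show that either the benchmark or the value of some candidate is close to the loss of the best expert. Fix a block $I$ and a silent clone $c$ that is on the list every day. For blocks $J\subseteq I$, define $X(J)=\BM(J)-\hL^J(c)$, and define $Y$ by
\[
Y(I)=0,\qquad Y(J_1)=Y(J),\qquad Y(J_2)=Y(J)+X(J_1).
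\]
Thus $Y(J)$ measures how far the benchmark has fallen behind $c$ in the part of $I$ before $J$. For blocks $J\subseteq J'\subseteq I$, we say that $J'$ \emph{rejects} $J$ if
\[
\hL^{J'}(c)+Y(J)-Y(J')\ge\theta_{J'}.
\]
We call $J$ \emph{safe} for $c$ if no such $J'$ rejects it.

\begin{lemma}\label{lem:safe}
If $J$ is safe for $c$ and $c\in\calF_J$, then $v_I(c)\le\hL^I(c)+Y(J)$.
\end{lemma}
\begin{proof}
We show that $v_{J'}(c)\le\hL^{J'}(c)+Y(J)-Y(J')$ for every $J'$ on the path from $J$ to $I$. For $J'=J$, this is the first line of \eqref{eq:value}. Suppose it holds for some $J'\ne I$. Since $J$ is safe and $c$ is silent, we have $c\in\calS_{J'}$. If $J'$ is a left child, the second line of \eqref{eq:value} gives the inequality for its parent. If $J'$ is a right child with sibling $J''$, the third line gives it, because $\BM(J'')=\hL^{J''}(c)+X(J'')$.
\end{proof}

\begin{lemma}\label{lem:walk}
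For every integer $N\ge1$, either $X(I)\le10\kappa\sqrt N\sigma_I$, or there are $N$ distinct safe blocks $J$ with $Y(J)\le10\kappa\sqrt N\sigma_I$.
\end{lemma}
\begin{proof}
Put $Y^+(J)=Y(J)+X(J)$. The definition of the benchmark gives three facts.
\begin{enumerate}
\item[(1)] If $J'$ rejects $J$, then $Y^+(J')\le Y(J)+e_{J'}$, because $\BM(J')\le\theta_{J'}+e_{J'}$.
\item[(2)] If $J$ is a leaf, then $Y^+(J)\le Y(J)+1\le Y(J)+e_J$.
\item[(3)] If $J$ is not a leaf, then $Y(J_2)=Y^+(J_1)$. Also $Y^+(J)\le Y^+(J_2)$, because $X(J)\le X(J_1)+X(J_2)$.
\end{enumerate}

Consider the following walk, which starts by visiting $I$. If the visited block $J$ is safe and is not a leaf, visit $J_1$ next. Otherwise \emph{close} a block: close $J$ itself if it is a safe leaf, and close some block that rejects $J$ if it is not safe. From the closed block, move to the parent as long as the present block is a right child. If this ends at $I$, the walk terminates. If it ends at a left child, visit that child's right sibling next. We also stop the walk as soon as it has visited $N$ safe blocks.

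Let $\Sigma$ be the sum of $e_{J'}$ over all closed blocks $J'$. By (1)--(3) and induction along the walk, every visited block has $Y(J)\le\Sigma$. If the walk terminates at $I$, then likewise $X(I)=Y^+(I)\le\Sigma$. It remains to bound $\Sigma$.

The walk advances in preorder, so it visits no block twice. After closing a block, the walk stays to the right of it, so it closes no block twice. At all times, the proper ancestors of the visited block within $I$ have been visited and are safe. Hence every closed block has been visited, and every visited block other than $I$ is a child of a visited safe block. So at most $2N+1\le3N$ blocks are closed.

Among distinct blocks inside $I$, the $j$-th longest has length at most $2|I|/j$. Since $e_J\le2\kappa\sigma_J$, we get
\[
\Sigma\le2\kappa\sigma_I\sum_{j=1}^{3N}\sqrt{2/j}\le4\sqrt6\,\kappa\sqrt N\sigma_I\le10\kappa\sqrt N\sigma_I.\qedhere
\]
\end{proof}

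\begin{lemma}\label{lem:block}
Fix an expert $i$, a block $I$, and $\delta\in(0,1/2]$. With probability at least $1-\delta-O(T^{-15})$,
\[
\calL^I(\ALG)-\calL^I(i)\le O\Big(\sqrt{|I|\big(nL\ln(1/\delta)+L^4\big)}\Big).
\]
\end{lemma}
\begin{proof}
Since $DL=O(L^4)$, the bound is trivial if $|I|<DL$. Assume $|I|\ge DL$. By Observation~\ref{obs:list}, we may place the $L$ silent clones of $i$ at positions $1,\dots,L$ on every day, whether or not they are in a pool. The other clones follow in lexicographic order.

Consider the unrestricted process. Condition on all $\rho_t$, and on the membership in all sets $\calF_J$ of every clone except the silent clones of $i$. These $L$ clones never enter a threshold, and their presence in a pool moves no clone on the list. So the conditioning fixes all thresholds, all benchmarks, and the estimates $\widehat\ell^t(c)$ of these clones. For each of them, it therefore fixes $X$, $Y$, and the set of safe blocks. For these clones, the events $c\in\calF_J$ remain independent, each with probability $M/n$.

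Let $N=\lceil(n/P)\ln(1/\delta)\rceil$ and $R=10\kappa\sqrt N\sigma_I$. Apply Lemma~\ref{lem:walk} to each silent clone $c$ of $i$. If its first alternative holds for some $c$, then $\BM(I)\le\hL^I(c)+R$. Otherwise there are $NL$ pairs $(c,J)$ such that $J$ is safe for $c$ and $Y(J)\le R$. The probability that none of them has $c\in\calF_J$ is at most $e^{-NLM/n}\le\delta$. By Lemma~\ref{lem:safe}, with probability at least $1-\delta$ some silent clone $c$ of $i$ satisfies
\[
\min\{\BM(I),v_I(c)\}\le\hL^I(c)+R .
\]

Now remove the conditioning. With high probability there is no abort and Lemma~\ref{lem:bm} applies. Using its part (ii), or its part (i) with $U=\{c\}$, we get
\[
\calL^I(\ALG)\le\hL^I(c)+R+13C\sigma_IP^{1/4}.
\]
By Proposition~\ref{prop:freedman} and $|I|\ge DL$, with high probability all silent clones of $i$ satisfy $\hL^I(c)\le\calL^I(i)+O(\sqrt{DL|I|})$. Both $\sqrt{DL|I|}$ and $\sigma_IP^{1/4}$ are $O(L^2\sqrt{|I|})$. Finally, $D/P=32L$ gives $R^2=O\big(|I|(nL\ln(1/\delta)+L^3)\big)$.
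\end{proof}

\paragraph{Finalizing the proof of Theorem~\ref{thm:upper}.}
Fix an interval $\I$ and $\delta\in[T^{-14},1/2]$. The best expert $i$ on $\I$ is fixed in advance. Split $\I$ into at most $2L$ blocks so that, for each $j\ge0$, at most two have length in $(2^{-j-1}|\I|,2^{-j}|\I|]$. Apply Lemma~\ref{lem:block} to each block in the $j$-th range with failure parameter $\delta2^{-j-3}$. The total failure probability is at most $\delta/2+O(LT^{-15})\le\delta$. Since $\sum_j2^{-j/2}\sqrt{j+3}$ converges, with probability at least $1-\delta$,
\begin{equation}\label{eq:final}
\Reg(\I)\le O\Big(\sqrt{|\I|\big(nL\ln(1/\delta)+L^4\big)}\Big).
\end{equation}
For (a), take $\delta=T^{-13}$, use $n\ge P\ge L^2$, and take a union bound over all intervals. The failure probability is at most $T^{-11}$. For (b), the assumption $n\ge\log^3T$ gives $L^4=O(nL)$. The bound in expectation follows by integrating the tail, using $\Reg(\I)\le T$ on the remaining event of probability $T^{-10}$.\qed

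\subsection{Using more queries}
\begin{proof}[Proof of Corollary~\ref{cor:q}]
Split the experts as evenly as possible into $g=\lfloor q/2\rfloor$ groups. Each group has size at least $n/q$ and at most $O(n/q)$. Run the two-query algorithm on each group, treating the expert it would play as a recommendation. This takes $2g\le q$ queries and reveals the losses of all recommendations.

Choose which recommendation to follow with \textsc{Aggregate}, using exact losses and $G=1$. Here the day's recommendations count as part of the past. By Lemma~\ref{lem:agg} and the Azuma--Hoeffding inequality, with high probability this adds $O(\sqrt{L|\I|})$ to the regret on every interval.

Part (a) follows by a union bound over the groups, each of which fails with probability at most $T^{-11}$. For (b), apply \eqref{eq:final} with $\delta/2$ to the group that contains the best expert on $\I$. The memory is $O(gL^3)$ words.
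\end{proof}

\section{A Matching Lower Bound for Bounded Memory}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. We use only the first $T_0$ days, where $T_0$ is the largest power of two not exceeding $T$.

\paragraph{Parameters and necessary notions.}
Put
\[
H=\Big\lfloor\tfrac14\log(T/n)\Big\rfloor,\qquad h=\lfloor\log(1/\delta)\rfloor-2 .
\]
These are positive integers with $H=\Theta(\log(T/n))$ and $h=\Theta(\log(1/\delta))$. Let $u$ be the largest power of two with $u\le2^{-15}nHh/q$. Let $m$ be the least power of two with $m\ge4H^3h$. The hypotheses give $m\le2\log^4T$ and $u\ge2^{-16}\log^{17}T$. For large $T$, they therefore imply
\begin{equation}\label{eq:params}
u4^H\le T_0,\qquad u\ge2m^2,\qquad e^{-u/2048}\le\delta,\qquad 2m^2\sqrt{S/n}\le\tfrac1{16}.
\end{equation}
For each \emph{scale} $k\in[H]$, let $d_k=4^k$ and $W_k=ud_k$. Let $b_k$ be the largest power of $m$ with $b_k\le W_k/m$. Then
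\begin{equation}\label{eq:segments}
m\le W_k/b_k<m^2,\qquad b_k\ge2d_k .
\end{equation}
A \emph{$k$-window} is a block of length $W_k$, and a \emph{$k$-segment} is a block of length $b_k$. Let $N_i(B)$ be the number of days in $B$ on which expert $i$ is queried; this includes the days on which it is played. A $k$-segment $B$ is \emph{$(i,k)$-early} if $i$ is queried at most $Hh\,d_k$ times in the part of its $k$-window that precedes $B$.

\subsection{Sharing queries among the scales}
The first lemma is deterministic. It says that on average a query is useful at only a constant number of scales.

\begin{lemma}\label{lem:count}
For every sequence of queries and every expert $i$,
\[
\sum_{k=1}^H\ \sum_{B\text{ $(i,k)$-early}}\min\Big\{d_k,\frac{N_i(B)^2}{d_k}\Big\}\le12\,N_i([T_0]).
\]
\end{lemma}
\begin{proof}
Write $N_*=N_i([T_0])$. We say that a scale $k$ has \emph{class} $j$ if $b_k=m^j$, and that a block has class $j$ if its length is $m^j$. The scales fall into at most $H$ classes.

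Consider a block $B$ that is $(i,k)$-early for at least one $k$. Let $d^-$ and $d^+$ be the least and greatest $d_k$ over these scales, and put $N=N_i(B)$. Summing geometric series shows that the total contribution of $B$ is at most
\[
\min\Big\{\frac43\cdot\frac{N^2}{d^-},\ \frac83\min\{N,d^+\}\Big\}.
\]
A block with $N\le d^-/H$ thus contributes at most $4N/(3H)$. Blocks of one class are disjoint, so all such blocks together contribute at most $\frac43N_*$.

Call the remaining blocks \emph{dense}. For a dense block $B$, let $Q(B)$ consist of the first $\min\{N,d^+\}$ days in $B$ on which $i$ is queried. By \eqref{eq:segments}, we have $|B|\le ud^-/m$, so
\[
|Q(B)|\ge\frac{d^-}{H}\ge\frac{m|B|}{uH}.
\]
For the scale $k$ with $d_k=d^+$, the days in $Q(B)$ are among the first $(Hh+1)d_k$ days of their $k$-window on which $i$ is queried.

Let $B$ be dense of class $j$. Call a day in $Q(B)$ \emph{old} for $B$ if it also lies in $Q(B')$ for a dense block $B'$ of class at most $j-2$, and \emph{new} otherwise. Every scale $k$ of class at most $j-2$ has $W_k<m^j$, so $B$ is a union of $k$-windows. The number of old days is therefore at most
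\[
\sum_{k\text{ of class}\le j-2}\frac{|B|}{W_k}(Hh+1)d_k\le\frac{2H^2h|B|}{u}\le\frac{m|B|}{2uH}\le\frac{|Q(B)|}2 .
\]
A day is new for at most two blocks. Indeed, if $j_0$ is the least class of a dense block $B$ whose set $Q(B)$ contains the day, then it can be new only in classes $j_0$ and $j_0+1$. Hence $\sum_B|Q(B)|\le4N_*$, and the dense blocks contribute at most $\frac{32}3N_*$.
\end{proof}

\subsection{Detecting a good expert within one segment}
Fix a scale $k$, and write $d=d_k$ and $\Delta=2^{-k}=1/\sqrt d$. Fix a $k$-segment $B$, the random string of the algorithm, and its memory at the start of $B$. The algorithm is then deterministic on $B$. Let $Z$ be its memory at the end of $B$, and write $N_i=N_i(B)$.

Under $\mathbb P_0$, all losses in $B$ are independent fair bits. The distribution $\mathbb P_i$ is the same, except that the losses of expert $i$ have mean $(1-\Delta)/2$. Define
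\[
\varepsilon_i=\sum_z\big(\mathbb P_0[Z=z]-\mathbb P_i[Z=z,\ N_i<d]\big)_+ .
\]
If $\varepsilon_i$ is small, then the bias rarely causes $d$ queries to $i$, and it has little effect on the final memory.

\begin{lemma}\label{lem:segment}
There are numbers $\beta_i\ge0$ with $\sum_i\beta_i\le2\sqrt{nS}$ such that, for every $i$,
\[
\varepsilon_i\le\beta_i+101\,\E_0\big[\min\{1,N_i^2/d^2\}\big].
\]
\end{lemma}
\begin{proof}
Give each expert $i$ a stack of independent signs $\xi_{i,1},\xi_{i,2},\dots$, and answer the $s$-th query to $i$ with the loss $(1-\xi_{i,s})/2$. This produces the correct distribution of the run if the signs are fair, except that stack $i$ has mean $\Delta$ under $\mathbb P_i$. Put $\Lambda_i=\prod_{s\le d}(1+\Delta\xi_{i,s})$. Under $\mathbb P_0$, these variables are independent and nonnegative. They have mean $1$ and second moment $(1+\Delta^2)^d\le e$.

The events $\{Z=z,\,N_i<d\}$ and $\{N_i\ge d\}$ depend on stack $i$ only through its first $d$ entries. So their $\mathbb P_i$-probabilities are obtained by weighting $\mathbb P_0$ with $\Lambda_i$. It follows that
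\[
\varepsilon_i\le\beta_i+\mathbb P_i[N_i\ge d],\qquad\text{where }\ \beta_i=\sum_z\big(\E_0[(1-\Lambda_i)\ind_{Z=z}]\big)_+ .
\]

\emph{Bounding $\sum_i\beta_i$.} Let $U_z$ be the set of $i$ with $\E_0[(1-\Lambda_i)\ind_{Z=z}]>0$. Then
\[
\sum_i\beta_i=\E_0\sum_{i\in U_Z}(1-\Lambda_i)\le\E_0\max_z\sum_{i\in U_z}(1-\Lambda_i).
\]
We have $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Hence for $x>0$,
\[
\E_0\,e^{x(1-\Lambda_i)}\le e^x(1-x+ex^2/2)\le e^{ex^2/2}.
\]
There are at most $2^S$ states $z$. By independence and Jensen's inequality, the expected maximum is at most $(S\ln2)/x+enx/2$. The best choice of $x$ gives $\sqrt{2e\ln2\cdot nS}\le2\sqrt{nS}$.

\emph{Bounding $\mathbb P_i[N_i\ge d]$.} Reveal all the other stacks, and then reveal stack $i$ one entry at a time. In this filtration $N_i$ is a stopping time. Let $V_s=\xi_{i,1}+\dots+\xi_{i,s}$, and let $\tau$ be the minimum of $N_i$, $d$, and the first $s$ with $|V_s|=\sqrt d$. Since $\sqrt d$ is an integer, $|V_\tau|\le\sqrt d$.

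If $N_i\ge d$, then the event $\mathcal E=\{\tau=d\}\cup\{|V_\tau|=\sqrt d\}$ occurs. This event is determined at time $\tau$, when the likelihood ratio is $\prod_{s\le\tau}(1+\Delta\xi_{i,s})\le e^{\Delta V_\tau}\le e$. Hence
\[
\mathbb P_i[N_i\ge d]\le e\,\mathbb P_0[\mathcal E]\le e\,\frac{\E_0\tau^2+\E_0V_\tau^4}{d^2}.
\]
Under $\mathbb P_0$, the process $V_s^4-6sV_s^2+3s^2+2s$ is a martingale. Optional stopping and Cauchy--Schwarz give
\[
\E_0V_\tau^4\le6\,\E_0[\tau V_\tau^2]\le6\sqrt{\E_0\tau^2\cdot\E_0V_\tau^4},
\]
so $\E_0V_\tau^4\le36\,\E_0\tau^2$. The lemma follows because $\tau\le\min\{N_i,d\}$ and $37e<101$.
\end{proof}

\subsection{Finalizing the proof of Theorem~\ref{thm:lower}}
The \emph{null run} is the run of the algorithm when all losses on all days are independent fair bits.

\paragraph{Choosing the interval.}
For a $k$-window $\I$, put
\[
\Phi(i,\I)=\sum_{B\subseteq\I,\ B\text{ $(i,k)$-early}}\min\{1,N_i(B)^2/d_k^2\}.
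\]
By Lemma~\ref{lem:count}, every run satisfies $\sum_k\sum_{\I}\sum_id_k\Phi(i,\I)\le12qT_0$, where $\I$ ranges over the $k$-windows. There are $H$ scales, and there are $T_0/(ud_k)$ windows at scale $k$. So there are a scale $k$ and a $k$-window $\I$ such that, in the null run,
\begin{equation}\label{eq:cheap}
\frac1n\sum_i\E[\Phi(i,\I)]\le\frac{12qu}{nH}\le12\cdot2^{-15}h .
\end{equation}
Fix them, and write $d=d_k$, $\Delta=2^{-k}$, and $W=W_k$. Let $B_1,\dots,B_s$ be the $k$-segments of $\I$, so that $m\le s<m^2$.

\paragraph{Choosing the expert.}
Let $Z_j$ consist of the random string and the memory at the end of $B_j$, and let $Z_0$ be this pair at the start of $\I$. Let $K_j(z,z')$ be the probability that $Z_j=z'$ given $Z_{j-1}=z$, when the losses in $B_j$ follow $\mathbb P_0$. Let $K^i_j(z,z')$ be the probability that $Z_j=z'$ and $N_i(B_j)<d$ given $Z_{j-1}=z$, when they follow $\mathbb P_i$.

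For the analysis only, we add flags to the null run. Given the run and an expert $i$, we \emph{flag} each $j\in[s]$ independently with probability
\[
\Big(1-\frac{K_j^i(Z_{j-1},Z_j)}{K_j(Z_{j-1},Z_j)}\Big)_+ .
\]
Given the history before $B_j$, the probability that $j$ is flagged is exactly the quantity $\varepsilon_i$ of Lemma~\ref{lem:segment} for the starting state $Z_{j-1}$. The same history determines whether $B_j$ is $(i,k)$-early.

Choose $i$ uniformly at random. By Lemma~\ref{lem:segment}, \eqref{eq:params}, and \eqref{eq:cheap}, the expected number of flagged early segments is at most
\[
101\cdot12\cdot2^{-15}h+2m^2\sqrt{S/n}\le h/8 .
\]
So with probability at least $7/8$, fewer than $h$ early segments are flagged. Moreover, at most $qW$ queries are made in $\I$. So the fraction of experts for which some segment is not early is at most $qW/(nHhd)\le2^{-15}$. We can therefore fix an expert $i$ for which
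\begin{equation}\label{eq:flags}
\Pr[\text{at most $h-1$ segments are flagged}]\ge3/4 .
\end{equation}

\paragraph{Choosing when the expert is good.}
For $R\subseteq[s]$, let $\mathcal D_R$ be the following distribution of independent losses. Expert $i$ has mean $(1-\Delta)/2$ in the segments $B_j$ with $j\in R$, and all other losses are fair. Let $\mathcal E_R$ be the event that $N_i(B_j)<d$ for all $j\in R$. We claim that
\begin{equation}\label{eq:coupling}
\Pr_{\mathcal D_R}[\mathcal E_R]\ge\Pr[\text{no $j\in R$ is flagged in the null run}].
\end{equation}
Indeed, $Z_0$ has the same distribution on both sides. Given $Z_0$, each side is a sum over paths $z_1,\dots,z_s$ of a product with one factor for each $j$. For $j\notin R$, both factors are $K_j(z_{j-1},z_j)$. For $j\in R$, the factor on the left is $K^i_j(z_{j-1},z_j)$, and the factor on the right is the minimum of this number and $K_j(z_{j-1},z_j)$. This proves \eqref{eq:coupling}.

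Now let $R$ be a uniformly random subset of $[s]$. Fix a set of at most $h-1\le s/2$ flags. Then $R$ avoids the flags with probability at least $2^{-(h-1)}\ge8\delta$. Independently, $R$ contains at least half of the other indices with probability at least $1/2$. By \eqref{eq:flags}, with probability at least $3\delta$ the set $R$ has size at least $s/4$ and contains no flag. By averaging and \eqref{eq:coupling}, there is a fixed $R$ with
\[
|R|\ge s/4\qquad\text{and}\qquad\Pr_{\mathcal D_R}[\mathcal E_R]\ge3\delta .
\]

\paragraph{The regret.}
Draw the losses from $\mathcal D_R$. Let $A$ be the number of days in $\bigcup_{j\in R}B_j$ on which $i$ is not played. Each segment has length at least $2d$, so $A\ge W/8$ on $\mathcal E_R$. The quantity
\[
\calL^{\I}(\ALG)-\calL^{\I}(i)-\Delta A/2
\]
is a sum of $W$ martingale differences, each confined to an interval of length $2$. By the Azuma--Hoeffding inequality and \eqref{eq:params}, it is below $-\Delta W/32$ with probability at most $e^{-\Delta^2W/2048}=e^{-u/2048}\le\delta$. Hence with probability at least $2\delta$,
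\[
\Reg(\I)\ge\frac{\Delta W}{16}-\frac{\Delta W}{32}=\frac{\sqrt{u|\I|}}{32}
=\Omega\left(\sqrt{\frac nq\,|\I|\,\log\frac Tn\,\log\frac1\delta}\,\right).
\]
The losses are independent of the algorithm's random string, so the same bound holds for some fixed loss sequence.

For the last claim, take $\delta=1/8$. Then $\E[\Reg(\I)]\ge\Delta\E[A]/2\ge\frac38\cdot\frac{\Delta W}{16}$, and we again fix the losses by averaging.\qed

\appendix
\section{Proofs Deferred from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Keep a weight $w(a,k)$ for each advisor $a$ and level $k$, and reset it to $1$ whenever a block of level $k$ begins. Put
\[
\eta_k=\frac1{2G+\lceil\sqrt{G2^k/L}\,\rceil},\qquad
\lambda_t(a)\propto\sum_k\eta_kw(a,k),\qquad
r_t(a)=\ip{\lambda_t,\widehat y^t}-\widehat y^t(a).
\]
After day $t$, multiply $w(a,k)$ by $1+\eta_kr_t(a)$ and round up to a multiple of $1/T$.

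The multiplication preserves the total weight, because $\sum_a\lambda_t(a)r_t(a)=0$. Over the whole run, resets add at most $2gT$ and rounding adds at most $gL$. So every weight is at most $3T^2$ and fits in one word.

Fix an advisor $a$ and a block $J$ of level $k$. The claim is trivial if $|J|<GL$, so assume $|J|\ge GL$. We have $|\eta_kr_t(a)|\le1/2$ and $r_t(a)^2\le G\big(\ip{\lambda_t,\widehat y^t}+\widehat y^t(a)\big)$. The inequality $\ln(1+y)\ge y-y^2$ then gives
\[
\sum_{t\in J}r_t(a)\le\frac{\ln(3T^2)}{\eta_k}+\eta_kG\sum_{t\in J}\big(\ip{\lambda_t,\widehat y^t}+\widehat y^t(a)\big).
\]
Apply Proposition~\ref{prop:freedman} with $x=20L$, and take a union bound over $a$ and $J$. With high probability, $\sum_{t\in J}\ip{\lambda_t,\widehat y^t}$ and $\sum_{t\in J}\widehat y^t(a)$ are within $O(\sqrt{GL|J|})$ of the corresponding sums with $y^t$. In particular, both are $O(|J|)$. The right-hand side above is then $O(\sqrt{GL|J|})$, and the lemma follows.
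\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Run \textsc{Aggregate} with the experts as advisors and $G=n$. Play $i_t\sim\lambda_t$, query a uniformly random expert $j_t$, and use the estimates $\widehat y^t(i)=n\ell^t(i)\ind_{j_t=i}$. By Lemma~\ref{lem:agg} and the Azuma--Hoeffding inequality, with high probability the regret on every block $J$ is $O(\sqrt{nL|J|})$. Splitting an interval into blocks finishes the proof.
\end{proof}

\end{document}
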